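# Infinite horizon control of balanced reaction–diffusion equations with a norm constraint independent of the size of the domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existence of controls with finite cost is investigated for infinite horizon tracking problems with the constraint $\|u(t)\|_{L^2}\le\gamma$. Consider $\partial_ty-\Delta y+W'(y)=u$ on a torus of side $L$ in dimension $n=2$ or $3$, with a dissipative potential $W$ and $W'(0)=0$. The threshold for $\gamma$ above which every initial state can be stabilized to zero stays bounded as $L\to\infty$ if and only if $\min_{s\ge0}W=\min_{s\le0}W$. Otherwise it is of order $L^{(n-1)/2}$. Neither symmetry of $W$ nor stability of zero is assumed. For even $W$, the threshold is also uniformly bounded on star-shaped domains with Neumann conditions. For the three-dimensional Allen–Cahn equation on tori and cubes, its limit is computed exactly. The upper bounds rest on a topological argument which, for odd or translation invariant problems, reduces stabilization to controlling the sign of the state.

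## 1 Introduction

Consider the optimal control problem

$$
\text{(P)}\qquad \min_{u\in U_{ad}}J(u)=\frac12\int_0^\infty\!\!\int_\Omega (y_u-y_d)^2\,dx\,dt+\frac\nu2\int_0^\infty\!\!\int_\omega u^2\,dx\,dt ,
$$

with $\nu>0$ and $U_{ad}=\{u\in L^2(0,\infty;L^2(\omega)):u(t)\in K\text{ for a.a. }t\}$. The state $y_u$ solves

$$
\partial_ty-\Delta y+f(x,y)=g+u\chi_\omega\ \text{ in }Q=\Omega\times(0,\infty),\qquad y(0)=y_0. \tag{1.1}
$$

The dimension is $n\le3$. The set $\Omega$ is either the torus $\mathbb T_L=(\mathbb R/L\mathbb Z)^n$ or a bounded Lipschitz domain with the condition $\partial_{\mathbf n}y=0$ on its boundary $\Gamma$. The set $\omega\subset\Omega$ has positive measure. By *data* we mean $y_0\in L^\infty(\Omega)$, $y_d\in L^2(Q)$, and $g\in L^2(Q)\cap L^p(0,\infty;L^2(\Omega))$ with $p>4/(4-n)$.

The set $K\subset L^2(\omega)$ is closed, convex and bounded, and it contains $\{v:|v|\le\beta\}$ for some $\beta>0$. The main example is

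$$
K_\gamma=\{v\in L^2(\omega):\|v\|_{L^2(\omega)}\le\gamma\}. \tag{1.2}
$$

The function $f$ is measurable in $x$ and of class $C^1$ in $y$, and $\partial_yf$ is bounded for bounded $y$. We assume that, for some $a,M,\Lambda>0$,

$$
f(x,0)=0,\qquad f(x,y)y\ge ay^2\quad\text{for }|y|\ge M/2, \tag{1.3}
$$

$$
\partial_yf\ge-\Lambda,\qquad \lim_{y\to0}\|\partial_yf(\cdot,y)-\partial_yf(\cdot,0)\|_{L^\infty(\Omega)}=0. \tag{1.4}
$$

A control $u\in U_{ad}$ is *feasible* if $J(u)<\infty$. Casas and Kunisch [4, 5] developed existence theory, optimality conditions and finite horizon approximations for problems of this type. In [5] the existence of a feasible control is a standing assumption. We ask how large $\gamma$ must be for this assumption to hold, and define

$$
\gamma_*=\inf\{\gamma>0:\ \text{(P) with }K=K_\gamma\text{ has a feasible control for all data}\}.
$$

Let $f(x,y)=W'(y)$. We call $W$ *balanced* if

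$$
\min_{s\ge0}W(s)=\min_{s\le0}W(s). \tag{1.5}
$$

On a domain of size $L$, a control that overcomes the reaction everywhere at once has norm of order $L^{n/2}$. A control that pushes a front through the domain and leaves the zero state behind it has, in general, norm of order $L^{(n-1)/2}$. In the balanced case much less is needed. For $n\in\{2,3\}$ we prove the following.

* If $\Omega=\omega=\mathbb T_L$, then $\gamma_*$ is bounded independently of $L$ when $W$ is balanced. It is of exact order $L^{(n-1)/2}$ when $W$ is not (Theorems 3.2 and 4.3).
* If $W$ is even, one bound serves for all star-shaped domains with $\omega=\Omega$. Under a quantitative star-shapedness condition, a uniform bound also holds for sufficiently fine periodic control sets of any fixed volume fraction (Theorem 3.2).
* For $n=3$, $\omega=\Omega$ and $W(s)=(1-s^2)^2/4$, we have $\gamma_*^2\to16\pi\sigma$ on large tori and $\gamma_*^2\to2\pi\sigma$ on large cubes (Theorem 4.4). Here $\sigma=2\sqrt2/3$ is the surface tension, and $16\pi$ is the integral of the squared mean curvature over a sphere.

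The zero state may be a local maximum of $W$, with a number of unstable modes proportional to the volume. It may also be a local minimum of higher energy than the phases that it has to replace.

The main tool is Theorem 2.1. For odd or translation invariant problems, it states that (P) is feasible for all data exactly when the state $-M$ can be made nonnegative and the state $M$ nonpositive. Without symmetry this equivalence can fail (Remark 2.5). The stabilizing controls come from a degree argument and are not explicit, and the time they need is not uniform in $L$. Whether the uniform bound holds for non-even balanced potentials with Neumann conditions is left open.

The closest earlier result is that of Azmi, Kunisch and Rodrigues [1]. On a fixed rectangle, they stabilize the Schlögl equation to arbitrary trajectories by a saturated feedback, provided that the number of actuators and the saturation level are large enough. Coron and Trélat [6] control one-dimensional equations along paths of steady states; see also [16]. Such paths are used in [19, 21] for bistable equations with pointwise constrained controls on the whole boundary, and the special role of wells of equal depth appears there. Nonnegative controllability was introduced by Le Balc'h [15]. The cost of moving interfaces is studied in [12] for the time-integrated $L^2$ norm, and in [3] for the control of invasion fronts. To our knowledge, neither the dichotomy above nor the limit of $\gamma_*$ was known.

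Section 2 contains the feasibility criterion. Upper bounds for $\gamma_*$ are derived in Section 3 and lower bounds in Section 4. The Appendix collects the properties of the state equation that we use.

## 2 Existence of feasible controls

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and $y(t;y_0,u)$ for the solution of (1.1) with $g=0$. A control on a bounded time interval is *admissible* if it takes values in $K$. We consider two symmetry assumptions:

* **(S1)** $f(x,-y)=-f(x,y)$ and $K=-K$.
* **(S2)** $\Omega=\omega=\mathbb T_L$, $f$ does not depend on $x$, and $K$ is invariant under translations.

**Theorem 2.1.** *Assume (S1) or (S2). The following statements are equivalent.*

*(i) For all data, (P) has a feasible control.*

*(ii) There are admissible controls $u^\pm$ and times $T^\pm$ such that*

$$
y(T^+;-M,u^+)\ge0\quad\text{and}\quad y(T^-;M,u^-)\le0 .
$$

*If they hold, then (P) has a solution for all data.*

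The proof needs three auxiliary results. Let $\mathcal B=\{w\in L^\infty(\Omega):|w|\le M\}$. By (A.2), all admissible trajectories starting in $\mathcal B$ obey a common $L^\infty$ bound. Hence there is $T_0$ such that each of them is back in $\mathcal B$ once the control has been zero for a time $T_0$.

Let $\mathcal V_T$ be the set of admissible controls on $(0,T)$ that vanish on $(T-T_0,T)$. For $v\in\mathcal V_T$, the map $y(T;\cdot,v)$ is order preserving and sends $\mathcal B$ into itself.

The first lemma is a deterministic form of the splitting argument of Dubins and Freedman [9] for monotone random maps; see also [11].

**Lemma 2.2.** *Assume (ii). For every $\delta>0$ there are $T$ and $v\in\mathcal V_T$ such that*

$$
\|y(T;w,v)-y(T;w',v)\|\le\delta\qquad\forall w,w'\in\mathcal B. \tag{2.1}
$$

*Proof.* Extend $u^\pm$ by zero to elements of $\mathcal V_\tau$ with a common $\tau$, and put $F_\pm=y(\tau;\cdot,u^\pm)$. The uncontrolled equation preserves signs, so

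$$
-M\le F_-(-M)\le F_-(M)\le0\le F_+(-M)\le F_+(M)\le M .
$$

For an order preserving map $F:\mathcal B\to\mathcal B$, let $d(F)=\int_\Omega(F(M)-F(-M))\,dx$. Applying $F$ to the chain above gives

$$
d(F\circ F_-)+d(F\circ F_+)\le d(F).
$$

Starting from the identity, we obtain for each $N$ a composition $F$ of $N$ maps $F_\pm$ with $d(F)\le2^{1-N}M|\Omega|$. Since $\|F(w)-F(w')\|^2\le2M\,d(F)$ on $\mathcal B$, the corresponding concatenation of controls satisfies (2.1) for large $N$. □

The next lemma uses the classical instability of nonconstant steady states; compare [17].

**Lemma 2.3.** *Assume (S2), and let $w_0\in\mathcal B$ be nonnegative. Then some constant $c\ge0$ with $f(c)=0$ lies in the $L^2$ closure of the set of states reachable from $w_0$. The analogous statement holds for $w_0\le0$.*

*Proof.* Let $\mathcal A$ be the set of nonnegative elements of $\mathcal B$ in that closure. It is closed in $L^2(\Omega)$. By (A.1), it contains every nonnegative element of $\mathcal B$ that is reachable from one of its points. In particular, it is invariant under the uncontrolled flow.

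With $W'=f$, the energy

$$
E(w)=\int_\Omega\Big(\tfrac12|\nabla w|^2+W(w)\Big)dx \tag{2.2}
$$

attains a finite minimum over $\mathcal A$ at some $w$. The uncontrolled flow decreases $E$ strictly unless it is stationary. Thus $w$ is a steady state, and $w\le M/2$ by (A.2).

Suppose that $w$ is not constant. Then some derivative $\partial_iw$ is a sign-changing element of the kernel of $-\Delta+f'(w)$. The principal eigenvalue $\mu$ of this operator is therefore negative. Let $\phi>0$ be a corresponding eigenfunction with $\|\phi\|=1$.

The function $w+\eta t\phi$, $0\le t\le1$, is a trajectory whose control is $O(\eta)$ in $L^\infty$. Hence $w+\eta\phi\in\mathcal A$ for small $\eta>0$. But

$$
E(w+\eta\phi)=E(w)+\tfrac12\mu\eta^2+o(\eta^2)<E(w),
$$

which is a contradiction. □

Besides the Borsuk–Ulam theorem, we use the following classical fact about the Brouwer degree [13]. Let $R$ be an orthogonal map of $\mathbb R^d$ of prime order $q$, with fixed subspace $X$. Let $D$ be a bounded open $R$-invariant set. If $\Phi:\overline D\to\mathbb R^d$ is continuous, commutes with $R$ and has no zero on $\partial D$, then

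$$
\deg(\Phi,D,0)\equiv\deg(\Phi|_X,D\cap X,0)\pmod q. \tag{2.3}
$$

It yields the version of the Borsuk–Ulam theorem for circle actions that is needed below; compare [10].

**Proposition 2.4.** *Assume (ii), and (S1) or (S2). For all $y_0\in\mathcal B$ and $\varepsilon>0$, there are $T$ and an admissible $u$ such that $\|y(T;y_0,u)\|\le2\varepsilon$.*

*Proof.* The $L^2$ closure $\mathcal C$ of $\{y(1;w,0):w\in\mathcal B\}$ is a compact subset of $\mathcal B$. Choose an orthogonal projection $\Pi$ of finite rank with $\|w-\Pi w\|\le\varepsilon$ on $\mathcal C$. Under (S1), denote its rank by $k$. Under (S2), let $\Pi$ project onto the Fourier modes $\kappa\in\mathbb Z^n$ with $|\kappa|\le N_0$, and denote its rank by $2k+1$.

By Lemma 2.2 we can choose $v_{k+1},v_k,\dots,v_1$, in this order, so that $v_j\in\mathcal V_{T_j}$ satisfies (2.1) with

$$
\delta_j=\varepsilon\exp\big(-\Lambda(1+T_{j+1}+\dots+T_{k+1})\big).
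$$

Put $T=1+T_1+\dots+T_{k+1}$. Given $u_j\in\mathcal V_{T_j}$, let $u$ be the concatenation of $u_1,\dots,u_{k+1}$, followed by zero for one unit of time. Then:

(a) $y(T;w,u)\in\mathcal C$ for all $w\in\mathcal B$. Thus $\Pi y(T;w,u)=0$ implies $\|y(T;w,u)\|\le\varepsilon$.

(b) If some $u_j$ satisfies (2.1) with $\delta_j$, then $\|y(T;w,u)-y(T;w',u)\|\le\varepsilon$ for all $w,w'\in\mathcal B$. This follows from (A.1).

*Case I: (S1).* For $\xi\in[-1,1]^{k+1}$, take $u_j=\xi_jv_j$ and call the resulting control $u_\xi$. The map $\xi\mapsto\Pi y(T;0,u_\xi)$ is continuous and odd, with values in a space of dimension $k$. By the Borsuk–Ulam theorem it vanishes at a boundary point $\xi$ of the cube. There $\xi_j=\pm1$ for some $j$. By oddness, both $v_j$ and $-v_j$ satisfy (2.1) with $\delta_j$. So (a) and (b) give $\|y(T;y_0,u_\xi)\|\le2\varepsilon$.

*Case II: (S2).* Apply Lemma 2.3 to $F_\pm(y_0)$. We obtain zeros $c_-\le0\le c_+$ of $f$ in the closure of the set reachable from $y_0$. If one of them is $0$, we are done. So let $c_-<0<c_+$.

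Choose $m\in\mathbb Z^n$ with $m\cdot\kappa\ne0$ for $0<|\kappa|\le N_0$. Let $\kappa_1,\dots,\kappa_k$ be those modes for which $m_l:=m\cdot\kappa_l>0$. The translation

$$
(\tau_\theta w)(x)=w\big(x+\tfrac{\theta L}{2\pi}m\big)
$$

is $2\pi$-periodic in $\theta$. It multiplies the Fourier coefficient of index $\kappa_l$ by $e^{im_l\theta}$.

Let $D=(c_-,c_+)\times\{\zeta\in\mathbb C^{k+1}:\max_j|\zeta_j|<1\}$. For $\zeta_j=|\zeta_j|e^{i\theta_j}$, take $u_j=|\zeta_j|\tau_{\theta_j}v_j$ and call the resulting control $u_\zeta$. For $(s,\zeta)\in\overline D$, let $\Psi_0(s,\zeta)$ be the mean of $y(T;s,u_\zeta)$, and let $\Psi_l(s,\zeta)$ be its Fourier coefficient of index $\kappa_l$. These functions are continuous. With $m_0=0$, they satisfy

$$
\Psi_l(s,e^{i\theta}\zeta)=e^{im_l\theta}\Psi_l(s,\zeta),\qquad \Psi_0(c_\pm,0)=c_\pm .
$$

Take an odd prime $q>\max_lm_l$ and positive integers $q_l$ with $q_lm_l\equiv1\pmod q$. The map

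$$
\Phi=(\Psi_0,\Psi_1^{q_1},\dots,\Psi_k^{q_k},0):\overline D\to\mathbb R\times\mathbb C^{k+1}
$$

commutes with $(s,\zeta)\mapsto(s,e^{2\pi i/q}\zeta)$. Its restriction to the fixed segment $\zeta=0$ has degree $1$. If $\Phi$ had no zero on $\partial D$, its degree would be nonzero by (2.3), and its range would contain a neighborhood of the origin. This is impossible, because its last component vanishes.

Hence there is $(s,\zeta)\in\partial D$ with $\Pi y(T;s,u_\zeta)=0$, and $\|y(T;s,u_\zeta)\|\le\varepsilon$ by (a). If $|\zeta_j|=1$ for some $j$, then $u_j$ is a translate of $v_j$, and (b) gives $\|y(T;y_0,u_\zeta)\|\le2\varepsilon$. Otherwise $s\in\{c_-,c_+\}$. In this case we first steer $y_0$ to within $\varepsilon e^{-\Lambda T}$ of $s$ and then apply $u_\zeta$. □

*Proof of Theorem 2.1.* Assume (i). With $y_0=-M$ and $g=y_d=0$, a feasible control gives a state $y\in L^2(Q)$. Hence $\|y(t_j)\|\to0$ along some sequence. By (A.3), there is $t_*$ with $y(t_*;0,\beta)\ge c>0$. The $L^2$–$L^\infty$ estimate contained in (A.1) gives $y(t_*;y(t_j),\beta)\ge0$ for large $j$. The second half of (ii) follows in the same way.

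Assume (ii), and let $r$ and $\tau$ be as in Theorem A.2. By Proposition 2.4, every point of $\mathcal C$ can be steered into $\{\|w\|<r/2\}$. By compactness and (A.1), finitely many controls suffice for all of $\mathcal C$.

Now fix the data and take $u=0$ on $(0,s)$. By (A.2), $y(s)$ is bounded in $L^\infty(\Omega)$ independently of $s$. For the equation without $g$, this state can therefore be steered into $\{\|w\|<r/2\}$ in a time that is bounded independently of $s$. The norm of $g$ in $L^2(\Omega\times(s,\infty))$ tends to zero as $s\to\infty$. So for large $s$, the same control applied to (1.1) yields $\|y(t_0)\|\le r$ at some $t_0>s$.

On each interval $I_j=(t_0+j\tau,t_0+(j+1)\tau)$, use the control given by Theorem A.2 for the current state. With $e_j=\|y(t_0+j\tau)\|$, estimate (A.1) gives

$$
e_{j+1}\le\tfrac12e_j+C\|g\|_{L^2(\Omega\times I_j)} .
$$

For large $s$ the last term is at most $r/2$. Hence $e_j\le r$ for all $j$, and $(e_j)\in\ell^2$. By Theorem A.2 and (A.1), both $u$ and $y$ are square integrable. This proves (i).

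Finally, all admissible states for fixed data are uniformly bounded, by (A.2). The direct method, as in [5, Theorem 2.1], then gives an optimal control. □

**Remark 2.5.** Some symmetry is needed in Theorem 2.1. Let $\Omega=(-1,1)$, $\omega=(-\epsilon,\epsilon)$ and $K=\{|v|\le A/\epsilon\}$. Take a smooth $F$ with $F(s)=-4s$ for $|s|\le1$ and $F(s)=s$ for $|s|\ge2$. Put $h=(A/\epsilon)\operatorname{sign}(x)\chi_\omega$, and let $w$ solve $-w''-4w=h$ with Neumann conditions. The Green function is Lipschitz and $h$ has mean zero, so $|w|\le CA\epsilon$. Fix $A$ large, and then $\epsilon$ so small that $|w|\le1$.

For $f(x,y)=F(y+w)-F(w)$ and $g=0$, the function $Y=y+w$ solves $Y_t-Y_{xx}+F(Y)=h+u\chi_\omega$. For $u=\pm A/\epsilon$, the right-hand side has one sign and integral $\pm2A$. Since $F(s)-s$ is bounded, eventually $\pm Y\ge cA-C\ge1$. Thus (ii) holds.

On the other hand, let $Y(0)=0$. For every admissible control, the maximum principle gives $Y(x,t)\ge Y(-x,t)$ for $x>0$. With $e(x)=\sin(\pi x/2)$, it follows that

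$$
\int_\Omega y(t)e\,dx\ge-\int_\Omega we\,dx=\frac1{4-\pi^2/4}\int_\Omega he\,dx>0\qquad\forall t\ge0 .
$$

So no control is feasible for $y_0=-w$.

## 3 Upper bounds for the threshold

From now on $n\in\{2,3\}$, $K=K_\gamma$ and $f=W'$, where $W\in C^2(\mathbb R)$ and $\min W=0$. Let $s_-\le0\le s_+$ be the smallest and the largest zero of $W'$, and put

$$
\sigma=\int_{s_-}^{s_+}\sqrt{2W(s)}\,ds .
$$

A domain is called *star-shaped* if $(x-x_0)\cdot\mathbf n\ge0$ a.e. on $\Gamma$ for some $x_0$. We identify $\mathbb T_L$ with a cube centered at $x_0$.

Even potentials are balanced. In all cases below, Theorem 2.1 applies, so it suffices to make the state $-M$ nonnegative. The other half of (ii) follows on replacing $W(s)$ by $W(-s)$.

We use one family of profiles for both theorems. Assume (1.5), and let $b\in[0,s_+]$ satisfy $W(b)=0$. Put $D=\sup_\Omega(1+|x-x_0|^2)^{1/2}$. For $\eta\in(0,1]$, take a smooth nondecreasing function $\vartheta$ that vanishes exactly on $(-\infty,s_--2\eta]$ and equals $1$ on $[s_--\eta,\infty)$. For $\epsilon\in(0,1]$, define $Z$ by

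$$
Z'=\vartheta(Z)\sqrt{2W(Z)+\epsilon^2},\qquad Z(0)=b .
$$

Then $Z$ is increasing and $Z(-\infty)=s_--2\eta$. Near $b$ we have $W(s)\le C(s-b)^2$. So for small $\epsilon$, the function $Z$ exists on $(-\infty,D]$ and is at most $b+1$ there, and $Z(D)\to b$ as $\epsilon\to0$. Consequently,

$$
\limsup_{\epsilon\to0}\int_{-\infty}^DZ'^2\,d\xi\le\int_{s_--2\eta}^{s_+}\sqrt{2W}\,ds . \tag{3.1}
$$

Since $W'<0$ wherever $\vartheta<1$, we also have

$$
Z''=\big[\vartheta^2W'+\vartheta\vartheta'(2W+\epsilon^2)\big](Z)\ge W'(Z). \tag{3.2}
$$

A nonnegative $C^2$ function satisfies $W'^2\le CW$ on compact intervals. Together with the formula in (3.2), this gives

$$
Z'\le C_1,\qquad |Z''|+|Z'''|\le C_1Z', \tag{3.3}
$$

where $C_1$ depends only on $W$ and $\eta$.

Finally, the uncontrolled solution starting from $-M$ exceeds $s_--\eta$ after a finite time. It is therefore enough to construct a subsolution that starts below $s_--\eta$ and ends above $0$.

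**Theorem 3.1.** *Let $n=3$ and $\omega=\Omega$. Suppose that $\Omega=\mathbb T_L$ and $W$ is balanced, or that $\Omega$ is star-shaped and $W$ is even. Then*

$$
\gamma_*^2\le16\pi\sigma .
$$

*If $\Omega$ is a rectangular box with Neumann conditions and $W$ is even, then $\gamma_*^2\le2\pi\sigma$.*

*Proof.* Put $\rho=|x-x_0|$ and $z=Z(r(t)-\rho)$. Here $r$ increases with constant speed $c$ from $r_0$ to $D$, and $Z(r_0)\le s_--\eta$. At the final time, $z\ge b\ge0$.

We have $z(t)\in H^2$ on the domain, or on the cube representing $\mathbb T_L$. On its boundary,

$$
\partial_{\mathbf n}z=-Z'\,(x-x_0)\cdot\mathbf n/\rho\le0 .
$$

In the periodic case, the traces of $z$ on opposite faces agree. By (3.2),

$$
\partial_tz-\Delta z+W'(z)\le\Big(c+\frac2\rho\Big)Z'(r-\rho)=:u .
$$

Thus $z$ is a weak subsolution for the control $u$, under either boundary condition. Polar coordinates give

$$
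\int_\Omega\frac4{\rho^2}Z'(r-\rho)^2\,dx\le16\pi\int_{-\infty}^DZ'^2\,d\xi .
$$

Let $\gamma^2>16\pi\sigma$. By (3.1), choosing $\eta$, then $\epsilon$, and then $c$ small makes $\|u(t)\|\le\gamma$ for all $t$. Theorem 2.1 now gives the first assertion.

For a box, put $x_0$ at a vertex. The solid angle $4\pi$ is then replaced by $\pi/2$. □

**Theorem 3.2.** *Let $n\in\{2,3\}$. There is a constant $C_W$, depending only on $W$, with the following properties.*

*(a) Let $\omega=\Omega$. If $\Omega=\mathbb T_L$ and $W$ is balanced, or if $\Omega$ is star-shaped and $W$ is even, then $\gamma_*\le C_W$.*

*(b) Let $W$ be even, and let $\omega_1\subset(0,1)^n$ have positive measure. There is $h_0>0$, depending only on $W$ and $\omega_1$, such that*

$$
\gamma_*\le C_W/|\omega_1|\qquad\text{for }\ \omega=\Omega\cap h(\omega_1+\mathbb Z^n),\quad0<h\le h_0 .
$$

*This holds for every bounded Lipschitz domain that contains the unit ball $B_1(x_0)$ and satisfies $(x-x_0)\cdot\mathbf n\ge1$ a.e. on $\Gamma$. In particular, it holds for every bounded convex domain containing a unit ball.*

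*Proof.* We prove (b) first. Take $\eta=1$, and choose $\epsilon$ so that $\int_{-\infty}^DZ'^2$ is bounded in terms of $W$ only. Let $N$ be the $\mathbb Z^n$-periodic solution with mean zero of

$$
-\Delta N=|\omega_1|^{-1}\chi_{\omega_1+\mathbb Z^n}-1 .
$$

It belongs to $W^{2,q}_{loc}$ for all finite $q$, hence to $C^1$. With $A=2(C_1+n)$, define

$$
\rho=(1+|x-x_0|^2)^{1/2},\qquad\xi=r(t)-\rho,\qquad\phi=\frac{AZ'(\xi)}\rho,\qquad z=Z(\xi)+h^2\phi\,N(x/h).
$$

Here $r$ increases with speed $c$ from $r_0$ to $D+1$, so that $\xi\le D$. Below, $C$ depends only on $W$ and $\omega_1$.

Since $|\nabla\rho|^2=1-\rho^{-2}$ and $0\le\Delta\rho\le n/\rho$, (3.2) and (3.3) give

$$
-\Delta[Z(\xi)]+W'(Z(\xi))\le\frac{Z''}{\rho^2}+\frac{nZ'}\rho\le\frac\phi2 .
$$

They also give $\phi\le C$, $|\nabla\phi|+|\Delta\phi|\le C\phi$ and $|\partial_tz|\le CcD\phi$. Hence, for $h\le1$,

$$
\partial_tz-\Delta z+W'(z)\le\frac\phi2+\Big(\frac{\chi_\omega}{|\omega_1|}-1\Big)\phi+C(h+cD)\phi .
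$$

On $\Gamma$ we have $\partial_{\mathbf n}z\le(-1/A+Ch)\phi$. So if $h\le h_0$ and $cD$ is small, $z$ is a subsolution for the control $u=\phi/|\omega_1|$.

For $r_0$ sufficiently negative, $z\le s_--1$ initially. At the final time $\xi\ge1$, and (3.3) yields

$$
Z(\xi)\ge b+\int_{\xi-1}^\xi Z'\ge e^{-C_1}Z'(\xi).
$$

This dominates the corrector, which is bounded by $Ch^2Z'(\xi)$. Hence $z\ge0$ at the final time, after decreasing $h_0$.

For $n\in\{2,3\}$, polar coordinates give

$$
\|\phi(t)\|^2\le4\pi A^2\int_1^\infty Z'(r-\rho)^2\rho^{n-3}\,d\rho\le C_W^2 .
$$

Theorem 2.1 completes the proof of (b).

For (a), repeat the argument with $N=0$ and $|\omega_1|=1$. The boundary inequality then needs only $(x-x_0)\cdot\mathbf n\ge0$. □

## 4 Lower bounds for the threshold

In this section $\Omega=\omega=\mathbb T_L$, except in the last assertion of Theorem 4.4. The first two lemmas will be applied to $W'$ and to a modification of it. We therefore state them for any $F\in C^1(\mathbb R)$ with

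$$
F(s)\operatorname{sign}(s)\ge a(|s|-M)\quad\text{for }|s|\ge M . \tag{4.1}
$$

The energy $E$ is defined by (2.2) with a primitive of $F$.

**Lemma 4.1.** *Let $y$ be a bounded solution of $\partial_ty-\Delta y+F(y)=u$ on $(0,T)$, with constant initial value and $\|u(t)\|\le\gamma$. Suppose that $E(y(0))<e<e'<E(y(T))$. Then there is $t$ such that $w=y(t)\in H^2(\mathbb T_L)$ satisfies*

$$
e<E(w)<e',\qquad\|-\Delta w+F(w)\|\le\gamma .
$$

*Proof.* We have $y\in H^1(0,T;L^2)\cap L^2(0,T;H^2)$. Thus $E(y(t))$ is absolutely continuous. With $v=-\Delta y+F(y)$,

$$
\frac d{dt}E(y)=\int_\Omega v(u-v)\,dx\le\|v\|(\gamma-\|v\|).
$$

The derivative must be positive on a set of times of positive measure at which $e<E(y)<e'$. □

For $w\in H^2(\mathbb T_L)$, extended periodically, put

$$
v=-\Delta w+F(w),\qquad V(x)=\int_{\mathbb R^n}e^{-\sqrt a|x-x'|}v(x')^2\,dx' .
$$

Then, with $C$ independent of $L$,

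$$
\int_{\mathbb T_L}V\,dx=C\|v\|^2,\qquad V(x')\le e^{\sqrt a|x-x'|}V(x). \tag{4.2}
$$

**Lemma 4.2.** *We have $|w|\le M+CV^{1/2}$, with $C$ independent of $L$. Moreover, let $w_j\in H^2(\mathbb T_{L_j})$ and $V_j(x_j)\to0$. Then a subsequence of $w_j(x_j+\cdot)$ converges, locally uniformly and in $H^1_{loc}$, to a solution $U$ of $\Delta U=F(U)$ on $\mathbb R^n$ with $|U|\le M$.*

*Proof.* Let $G$ be the fundamental solution of $-\Delta+a$. Comparison and (4.1) give $|w|\le M+G*|v|$. Since $n\le3$, the function $G^2e^{\sqrt a|x|}$ is integrable, and the Cauchy–Schwarz inequality proves the first claim.

By (4.2), the translated functions $V_j$ tend to zero locally uniformly. So the translated $w_j$ are locally bounded, and the translated $v_j$ tend to zero in $L^2_{loc}$. Interior $H^2$ estimates and compact embedding finish the proof. □

**Theorem 4.3.** *Let $n\in\{2,3\}$, and suppose that $W$ is not balanced. Then there are $c,C>0$ such that, for all sufficiently large $L$,*

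$$
cL^{(n-1)/2}\le\gamma_*\le CL^{(n-1)/2}.
$$

*Consequently, $\gamma_*$ stays bounded as $L\to\infty$ if and only if $W$ is balanced.*

*Proof.* For the upper bound, take a smooth nondecreasing $Z$ with $Z=-M$ on $(-\infty,0]$ and $Z=0$ on $[1,\infty)$. Let $\rho=(1+|x-x_0|^2)^{1/2}$. As in Section 3, $Z(t-\rho)$ is a subsolution for the control $C\chi_{\{0<t-\rho<1\}}$. The squared norm of this control is at most $CL^{n-1}$. The same works for the opposite sign, so Theorem 2.1 applies.

For the lower bound, we may assume that all global minimizers of $W$ are negative. We may also assume that there is $\gamma>\gamma_*$ with $\gamma^2\le L^{n-1}$. We show that every such $\gamma$ satisfies $\gamma^2\ge cL^{n-1}$.

*Step I – A comparison potential.* Choose $F_1\in C^1(\mathbb R)$ such that $F_1=W'$ on $(-\infty,M]$, $as\le F_1(s)\le W'(s)$ for $s\ge M$, and $F_1(s)=as$ for $s\ge2M$. By Sard's theorem, $F_1$ has arbitrarily small positive regular values $\kappa$. Put $F=F_1-\kappa\le W'$.

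For small $\kappa$, (4.1) holds, and the global minimizers of a primitive $\widetilde W$ of $F$ are negative and nondegenerate. Let $b>-M$ be the largest one, and normalize $\widetilde W(b)=0$. Then

$$
c(s-b)^2\le\widetilde W(s)\le C(s-b)^2,\qquad|F(s)|\le C(s-b)\qquad\text{for }s\ge b. \tag{4.3}
$$

*Step II – A Liouville property.* We claim that there is $\delta_0>0$ with the following property: a solution of $\Delta U=F(U)$ on $\mathbb R^n$ with $b\le U\le M$ and $U(0)\le b+\delta_0$ is identically $b$. We use the sliding method [2].

Fix $\delta_1>0$ such that $F(s)\ge c(s-b)$ on $[b,b+\delta_1]$. Let $\psi$ minimize the energy on a ball $B_R$ with boundary value $M+1$. By truncation we may take $b\le\psi\le M+1$, and the strong maximum principle gives $\min\psi>b$. A competitor equal to $b$ on $B_{R-1}$ shows that the minimal energy is $O(R^{n-1})$. By (4.3), we can therefore fix $R$ so that $\min\psi<b+\delta_1$.

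For small $\delta_0$, Harnack's inequality applied to $U-b$ gives $U<\psi$ on $\overline B_R$. The set of centers $x$ for which $U<\psi(\cdot-x)$ on $\overline B_R(x)$ is open. It is also closed, by the strong maximum principle and $U<M+1$. Hence it is all of $\mathbb R^n$, and $U<b+\delta_1$ everywhere. The bounded function $U-b\ge0$ then satisfies $\Delta(U-b)\ge c(U-b)$, so it vanishes.

*Step III – An intermediate state.* By Theorem 2.1, there is an admissible $u$ with $y(T;-M,u)\ge0$. Let $\tilde y$ solve

$$
\partial_t\tilde y-\Delta\tilde y+F(\tilde y)=|u|,\qquad\tilde y(0)=b .
$$

By comparison, $\tilde y\ge b$ and $\tilde y(T)\ge0$. Its energy thus passes from $0$ to at least $cb^2L^n$. For small $\delta>0$, Lemma 4.1 gives $w\ge b$ with

$$
\delta L^n<E(w)<2\delta L^n,\qquad\|v\|\le\gamma .
$$

By (4.3), we can fix $\delta$ independently of $L$ so that $H=\{w>b+\delta_0\}$ has measure at most $L^n/2$.

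Multiply the definition of $v$ by $w-b$, and use (4.2), (4.3) and Lemma 4.2. For $0<\delta'<\delta_0$ this gives

$$
\delta L^n<E(w)\le C\|w-b\|^2+\gamma^2\le C\delta'^2L^n+C\,|\{w>b+\delta'\}|+C\gamma^2 .
$$

Fix $\delta'$ with $C\delta'^2\le\delta/2$. Then $|\{w>b+\delta'\}|\ge cL^n$ for large $L$.

Put $\mathcal T=\{b+\delta'\le w\le b+\delta_0\}$ and $H'=\{w<b+\delta'\}$. By Step II and Lemma 4.2, there is $\eta>0$, independent of $L$ and $w$, such that $V\ge\eta$ on $\mathcal T$. Hence $|\mathcal T|\le C\gamma^2\le CL^{n-1}$ by (4.2). For large $L$, both $H$ and $H'$ therefore have measure at least $cL^n$.

*Step IV – Conclusion.* Join each $x\in H$ to each $x'\in H'$ by changing the coordinates one at a time, in a fixed order. Since $w$ is continuous, this path meets $\mathcal T$. Let $\pi_i$ be the projection along the $i$-th axis. Fubini's theorem gives

$$
|H|\,|H'|\le L^{n+1}\sum_{i=1}^n|\pi_i\mathcal T| .
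$$

So $|\pi_i\mathcal T|\ge cL^{n-1}$ for some $i$. On every line in this direction that meets $\mathcal T$, (4.2) gives $V\ge\eta e^{-\sqrt a}$ on a segment of length one. Consequently,

$$
C\gamma^2\ge\int_{\mathbb T_L}V\,dx\ge cL^{n-1}.
$$

The last assertion of the theorem now follows from Theorem 3.2(a). □

We finally show that the constants in Theorem 3.1 are optimal. Let $n=3$ and $W(s)=(1-s^2)^2/4$. We use three published results.

* **Modica** [18]. If $U$ is a bounded solution of $\Delta U=W'(U)$ on $\mathbb R^3$, then $R^{-2}\int_{B_R}(\frac12|\nabla U|^2+W(U))$ is nondecreasing in $R$.

* **Röger and Schätzle** [20, Theorems 4.1 and 5.1]. Let $\epsilon\to0$. Suppose that the measures $(\frac\epsilon2|\nabla w_\epsilon|^2+\epsilon^{-1}W(w_\epsilon))\,dx$ have bounded mass on an open set of $\mathbb R^3$ and converge weakly to $\mu$. Suppose also that $\epsilon^{-1}\int(-\epsilon\Delta w_\epsilon+\epsilon^{-1}W'(w_\epsilon))^2\le\gamma^2$. Then $\mu/\sigma$ is the weight of an integral $2$-varifold whose mean curvature satisfies $\int|\mathbf H|^2d\mu\le\gamma^2$. By approximation, this applies to functions $w_\epsilon$ of class $H^2$.

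* **Simon's monotonicity formula** [22], [14, Appendix A]. Let $\lambda$ be the weight of an integral $2$-varifold in $\mathbb R^3$ with $\mathbf H\in L^2(\lambda)$. Then, for $\lambda$-a.e. $x$ and all $R>0$,

$$
\pi\le\frac{\lambda(B_R(x))}{R^2}+\frac1{16}\int|\mathbf H|^2d\lambda+\frac1{2R}\int_{B_R(x)}|\mathbf H|\,d\lambda . \tag{4.4}
$$

**Theorem 4.4.** *Let $n=3$, $\omega=\Omega$ and $W(s)=(1-s^2)^2/4$, so that $\sigma=2\sqrt2/3$. Then*

$$
\lim_{L\to\infty}\gamma_*^2=
\begin{cases}
16\pi\sigma&\text{for }\Omega=\mathbb T_L,\\
2\pi\sigma&\text{for }\Omega=(0,L)^3\text{ with Neumann conditions}.
\end{cases}
$$

*Proof.* The upper bounds are given by Theorem 3.1. Suppose that $L_j\to\infty$ and that, for a fixed $\gamma$, the data $y_0=-1$, $g=y_d=0$ admit a feasible control on each $\mathbb T_{L_j}$. We show that $\gamma^2\ge16\pi\sigma$. This also settles the cube. Indeed, even reflection turns a feasible control on $(0,L)^3$ into one on $\mathbb T_{2L}$ and multiplies its squared norm by $8$.

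A feasible trajectory comes arbitrarily close to zero in $L^2$, and $W(s)\ge\frac14-\frac12s^2$. Its energy therefore passes from $0$ to more than $L_j^3/8$. Lemma 4.1, with $F=W'$ and $a=1$, gives $w_j$ such that

$$
L_j<E(w_j)<2L_j,\qquad\|v_j\|\le\gamma .
$$

Let $\mu_j$ be the energy measure of the periodic extension of $w_j$.

*Step I – Locating an interface.* Put $\mathcal T_j=\{|w_j|\le9/10\}\subset\mathbb T_{L_j}$. By Lemma 4.2, the $w_j$ are uniformly bounded. Since $w_j=G*(v_j+w_j-W'(w_j))$ and $\nabla G\in L^1$, the gradient $\nabla w_j$ is the sum of a uniformly bounded function and a function bounded in $L^2$. Hence

$$
\int_{\mathcal T_j}|\nabla w_j|^2\,dx\le C(1+|\mathcal T_j|).
$$

Multiplying the definition of $v_j$ by $W'(w_j)$ gives

$$
\int_{\mathbb T_{L_j}}\Big(W''(w_j)|\nabla w_j|^2+\tfrac12W'(w_j)^2\Big)dx\le\tfrac12\gamma^2 .
$$

We have $W''\ge-1$ everywhere, while $W''(s)\ge1$ and $W'(s)^2\ge3W(s)$ for $|s|\ge9/10$. It follows that $E(w_j)\le C(1+|\mathcal T_j|)$, so $|\mathcal T_j|\to\infty$.

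By (4.2), there are $x_j\in\mathcal T_j$ with $V_j(x_j)\to0$. Along a subsequence, Lemma 4.2 gives a limit $U$ with $|U(0)|\le9/10$. Its energy in $B_1$ is positive. Modica's theorem then provides $c_0>0$ such that, for each fixed $R\ge1$,

$$
\mu_j(B_R(x_j))\ge c_0R^2\quad\text{for all large }j. \tag{4.5}
$$

*Step II – Rescaling.* Fix $\delta\in(0,c_0)$. Let $\ell_j$ be the largest $\ell\in[1,L_j/2]$ with $\mu_j(B_\ell(x_j))\ge\delta\ell^2$. By (4.5), $\ell_j\to\infty$. Since $\delta\ell_j^2\le2L_j$, we also have $\ell_j/L_j\to0$.

Put $\epsilon_j=1/\ell_j$ and $\tilde w_j(x)=w_j(x_j+\ell_jx)$. For each $R>1$ and large $j$,

$$
\int_{B_R}\Big(\frac{\epsilon_j}2|\nabla\tilde w_j|^2+\frac{W(\tilde w_j)}{\epsilon_j}\Big)dx=\ell_j^{-2}\mu_j(B_{R\ell_j}(x_j))\le\delta R^2
$$

and

$$
\frac1{\epsilon_j}\int_{B_R}\Big(-\epsilon_j\Delta\tilde w_j+\frac{W'(\tilde w_j)}{\epsilon_j}\Big)^2dx=\int_{B_{R\ell_j}(x_j)}v_j^2\,dx\le\gamma^2 .
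$$

A subsequence of the rescaled energy measures converges to a measure $\mu$ on $\mathbb R^3$. It satisfies $\mu(\overline B_1)\ge\delta$ and $\mu(B_R)\le\delta R^2$ for $R>1$. By the theorem of Röger and Schätzle, applied on every ball, $\mu/\sigma$ is the weight of a nonzero integral varifold with $\int|\mathbf H|^2d\mu\le\gamma^2$.

Apply (4.4) to $\lambda=\mu/\sigma$, use the Cauchy–Schwarz inequality, and let $R\to\infty$. We obtain

$$
\pi\sigma\le\delta+\frac{\gamma^2}{16}+\frac{\gamma\sqrt\delta}2 .
$$

Letting $\delta\to0$ concludes the proof. □

## 5 Appendix

Let $S(t)$ be the Neumann or periodic heat semigroup. It is positive, preserves constants and is contractive on $L^2(\Omega)$. Moreover, $\|S(t)w\|_{L^\infty}\le C(1+t^{-n/4})\|w\|$, and $S(t)w$ converges uniformly to the mean of $w$ as $t\to\infty$; see [7]. All constants in this Appendix may depend on $\Omega$. We write $h=g+u\chi_\omega$.

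**Theorem A.1.** *For all data and admissible controls, (1.1) has a unique bounded weak solution. The comparison principle holds for bounded weak sub- and supersolutions. Solutions satisfy*

$$
|y_1(t)-y_2(t)|\le e^{\Lambda t}S(t)|y_1(0)-y_2(0)|+\int_0^te^{\Lambda(t-s)}S(t-s)|h_1-h_2|(s)\,ds, \tag{A.1}
$$

$$
|y(t)|\le\frac M2+e^{-at}S(t)|y_0|+\int_0^te^{-a(t-s)}S(t-s)|h(s)|\,ds . \tag{A.2}
$$

*The uncontrolled flow leaves $\mathcal B$ invariant and maps it, at time one, into a bounded subset of $H^1(\Omega)$. Finally, there are $t_*,c>0$ with*

$$
\pm y(t_*;0,\pm\beta)\ge c . \tag{A.3}
$$

*Proof.* Comparison follows by testing with the positive part of a difference and using $\partial_yf\ge-\Lambda$.

If $z$ denotes the right-hand side of (A.1), then $y_2+z$ is a supersolution and $y_2-z$ a subsolution of the equation for $y_1$. By (1.3), the right-hand side of (A.2) is a supersolution and its negative is a subsolution. It is bounded on $Q$, because $K$ is bounded and $p>4/(4-n)$. Existence follows by continuing $f$ with slope $a$ outside this range and solving the resulting globally Lipschitz problem.

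The constants $\pm M$ are a super- and a subsolution of the uncontrolled equation. The $H^1$ bound is the usual smoothing estimate.

Finally, $y=y(\cdot;0,\beta)$ is bounded and nonnegative, so $f(x,y)\le Cy$. Therefore

$$
y(t)\ge\beta\int_0^te^{-Cs}S(s)\chi_\omega\,ds .
$$

Since $S(s)\chi_\omega\to|\omega|/|\Omega|$ uniformly, this proves (A.3) for the positive sign. The other sign is treated in the same way. □

**Theorem A.2.** *There are $r,\tau,C>0$ with the following property. For every $y_0\in L^\infty(\Omega)$ with $\|y_0\|\le r$, there is a control $u$ such that*

$$
\|u\|_{L^\infty(\omega\times(0,\tau))}\le C\|y_0\|\le\beta,\qquad\|y(\tau;y_0,u)\|\le\tfrac12\|y_0\| .
$$

*Proof.* Take $u=0$ for one unit of time. By (A.1), the resulting state $y_1$ satisfies $\|y_1\|_{L^\infty}\le C\|y_0\|$. We restart time there.

Let $\mathcal L=-\Delta+\partial_yf(\cdot,0)$. Let $P$ be the orthogonal projection onto the span $X$ of its eigenfunctions with eigenvalue at most $1$. These eigenfunctions are bounded. A nontrivial solution of a Schrödinger equation with bounded potential cannot vanish on a set of positive measure [8]. By the Hautus test, the finite-dimensional system

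$$
\dot z+\mathcal Lz=P(\chi_\omega u),\qquad z,u\in X,
$$

is therefore controllable.

Hence there is a control supported in $(0,1)$, with $\|u\|_{L^\infty}\le C\|y_0\|$, for which the solution of $\partial_tz+\mathcal Lz=u\chi_\omega$, $z(0)=y_1$, satisfies $Pz(1)=0$. Then $\|z(t)\|\le Ce^{-t}\|y_0\|$ for $t\ge1$. Fix $t_1\ge1$ with $Ce^{-t_1}\le1/4$.

By (A.1), the nonlinear solution $y$ with the same initial value and control is $O(\|y_0\|)$ in $L^\infty(\Omega\times(0,t_1))$. By (1.4), the remainder $f(x,y)-\partial_yf(x,0)y$ is $o(\|y_0\|)$ in the same norm. Thus $\|y(t_1)-z(t_1)\|\le\|y_0\|/4$ if $r$ is small. The theorem follows with $\tau=1+t_1$. □
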